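# A One-Lemma Analysis of Bandit Geometric Optimization Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of McMahan and Blum [1] on online linear optimization with bandit feedback against an adaptive adversary. The proof covers their algorithm, for all values of its parameters, and measures regret against the best decision for the costs that actually occurred. It rests on one deterministic inequality, the Kalai–Vempala bound for a fixed cost sequence, which we prove in full. We apply this inequality to the cost estimates and to the estimation errors, add the results, and take expectations. No concentration inequality, separate estimate of the accumulated error, or reduction from adaptive to oblivious adversaries is needed. The resulting bound implies that of [1]. It also gives the sharper rate $\mathcal O(nMT^{2/3})$ of Dani and Hayes [4], for $T$ rounds in dimension $n$ with costs bounded by $M$.

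## 1 Introduction

In the online optimization problem of Kalai and Vempala [2], a player repeatedly picks a point $\mathbf x^t$ from a set $S\subseteq\mathbb R^n$ and pays $\mathbf c^t\cdot\mathbf x^t$, where an adversary chooses $\mathbf c^t$. The set may be very large. It might consist of all routes through a network, with $\mathbf c^t$ listing the delays on the links. Their algorithm, *follow the perturbed leader* (FPL), competes with the best fixed point of $S$ using one offline optimization per round, provided each cost vector is revealed afterwards.

In the bandit version, only the number $\mathbf c^t\cdot\mathbf x^t$ is revealed. Awerbuch and Kleinberg [3] treated general $S$ when the adversary is *oblivious*, fixing all costs beforehand. McMahan and Blum [1] treated an *adaptive* adversary, which reacts to earlier decisions. Their algorithm BGA runs FPL on unbiased estimates of the costs. Their main theorem gives expected regret $\mathcal O(T^{3/4}\sqrt{\ln T})$, suppressing the other parameters.

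Their proof has three parts:

1. The FPL bound is imported from [2] and extended to adaptive adversaries by an induction on adversaries.
2. The optimum for the estimated costs is compared with the true optimum, using Azuma's inequality and a union bound to control the accumulated error.
3. The estimated loss is compared with the true loss.

Dani and Hayes [4] simplified the analysis and improved the rate to $T^{2/3}$. They also proved a general form of the reduction to oblivious adversaries. Theirs is the simplest earlier proof that we know of. Poland [5] showed how to handle adaptivity in FPL through a perturbation that is held fixed in the analysis. His theorems concern multi-armed bandits and compare the player with each fixed arm. Other algorithms achieve regret $\tilde{\mathcal O}(\sqrt T)$ against adaptive adversaries, with considerably more machinery [6, 7].

In this paper a single lemma does the work of the first two parts, and the third takes one line. The *mean* decision of FPL is a deterministic function of the vectors it has been given. Its regret bound is therefore an inequality about arbitrary vectors, and it can be applied after the game is over, however those vectors arose. Split each cost as
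$$\mathbf c^t=\hat{\mathbf c}^t+\mathbf e^t,$$
estimate plus error, and imagine a second copy of FPL that is given the errors. Each copy competes with every point of $S$ on its own share of the costs, so together they compete with every point on the true costs. But the second copy pays zero in expectation, because each error has mean zero given the past. Hence the first copy alone competes on the true costs.

The ingredients are known. Lemma 1 is the argument of [2], with the perturbation treated as in [5]. Running an auxiliary learner on the noise is the "ghost iterate" device of Nemirovski, Juditsky, Lan and Shapiro [8]. Rakhlin and Sridharan [9] develop the general principle that regret bounds imply martingale bounds. The closest use of the device is by Jacobsen, Baudry, Ito and Cesa-Bianchi [10, Proposition 2.3], who split costs in the same way for unconstrained linear bandits. Our contribution is the proof that results from applying it to the mean decision of FPL, which removes both of the arguments about adaptivity in [1]. We claim no new algorithm or rate.

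## 2 Problem Formalization

Superscripts denote rounds, and $\mathbf v^{1:t}=\mathbf v^1+\dots+\mathbf v^t$, with $\mathbf v^{1:0}=\mathbf 0$. As in [1], the set $S$ is compact and, without loss of generality, spans $\mathbb R^n$. Let
$$\mathrm{OPT}(\mathbf v)=\min_{\mathbf x\in S}\mathbf v\cdot\mathbf x,$$
and let the offline oracle $\mathcal R(\mathbf v)$ return a minimizer, with ties broken by a fixed measurable rule.

The game lasts $T$ rounds. In round $t$ the adversary chooses $\mathbf c^t$ as a function of $\mathbf x^1,\dots,\mathbf x^{t-1}$, subject to $|\mathbf c^t\cdot\mathbf x|\le M$ for all $\mathbf x\in S$. The player chooses $\mathbf x^t\in S$ and sees only its cost. The quantity to be bounded is
$$E[\mathrm{regret}]=E\Big[\sum_{t=1}^T\mathbf c^t\cdot\mathbf x^t-\mathrm{OPT}(\mathbf c^{1:T})\Big].$$
The minimum is inside the expectation, so the competing decision may depend on all of the player's random choices. This is the stronger of the two notions of regret discussed in [1].

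## 3 Algorithm

BGA explores with a *$C$-barycentric spanner*: a basis $\mathbf b_1,\dots,\mathbf b_n\in S$ in which every point of $S$ has coefficients in $[-C,C]$. As in [1], the spanner is fixed before play and $C\le2$. A basis from $S$ of maximum absolute determinant has $C=1$, by Cramer's rule, and one with $C=2$ can be found efficiently using the oracle [3].

We work in the coordinates of this basis. If $B$ has columns $\mathbf b_j$, the substitution $\mathbf x\mapsto B^{-1}\mathbf x$, $\mathbf c\mapsto B^{\top}\mathbf c$ preserves every cost. After it, $\mathbf b_j$ is the $j$th unit vector, and
$$\|\mathbf x\|_\infty\le C\quad(\mathbf x\in S),\qquad\qquad\|\mathbf c^t\|_\infty\le M.\tag{1}$$

The algorithm has parameters $\gamma\in(0,1]$ and $\epsilon>0$. Its perturbation is the random vector
$$\boldsymbol\mu=(\xi_1-\xi_0,\dots,\xi_n-\xi_0),$$
where $\xi_0,\dots,\xi_n$ are independent and uniform on $[0,1/\epsilon]$.

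> **Algorithm 1: BGA** [1]. In each round $t=1,\dots,T$, using fresh randomness:
>
> - With probability $\gamma$, *explore*. Draw $j$ uniformly from $\{1,\dots,n\}$, play $\mathbf x^t=\mathbf b_j$, observe $c^t_j$, and set $\hat{\mathbf c}^t=(n/\gamma)\,c^t_j\,\mathbf b_j$.
> - Otherwise, *exploit*. Draw $\boldsymbol\mu$, play $\mathbf x^t=\mathcal R(\hat{\mathbf c}^{1:t-1}+\boldsymbol\mu)$, and set $\hat{\mathbf c}^t=\mathbf 0$.

The exploitation rule is the subroutine called GEX in [1], written out explicitly (see Appendix A). The offset $\xi_0$ is there only to match that subroutine. Everything below also holds with $\xi_0=0$.

## 4 Analysis

### 4.1 Preliminaries

Define the mean decision
$$\bar{\mathbf x}(\mathbf u)=E_{\boldsymbol\mu}\big[\mathcal R(\mathbf u+\boldsymbol\mu)\big],$$
a deterministic function of $\mathbf u\in\mathbb R^n$. Let $E_t$ denote expectation conditional on all random choices made before round $t$. These choices determine $\mathbf c^1,\dots,\mathbf c^t$ and $\hat{\mathbf c}^1,\dots,\hat{\mathbf c}^{t-1}$. We need three facts about a single round:
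$$E_t[\hat{\mathbf c}^t]=\mathbf c^t,\qquad 
E_t\big[\|\hat{\mathbf c}^t\|_1^2\big]\le\frac{n^2M^2}{\gamma},\qquad 
E_t[\mathbf c^t\cdot\mathbf x^t]\le\mathbf c^t\cdot\bar{\mathbf x}(\hat{\mathbf c}^{1:t-1})+2\gamma M.\tag{2}$$
The first holds because each coordinate is explored with probability $\gamma/n$. The second holds because $\|\hat{\mathbf c}^t\|_1$ is at most $nM/\gamma$ when the algorithm explores and is zero otherwise. The third holds because exploiting has mean cost $\mathbf c^t\cdot\bar{\mathbf x}(\hat{\mathbf c}^{1:t-1})$, and exploring costs at most $2M$ more.

### 4.2 A Deterministic Bound for the Mean Decision

**Lemma 1.** *For all $\mathbf v^1,\dots,\mathbf v^T\in\mathbb R^n$ and all $\mathbf x\in S$,*
$$\sum_{t=1}^T\mathbf v^t\cdot\bar{\mathbf x}(\mathbf v^{1:t-1})\le\mathbf v^{1:T}\cdot\mathbf x+\frac{2Cn}{\epsilon}+2C\epsilon\sum_{t=1}^T\|\mathbf v^t\|_1^2.$$

*Proof.* Fix $\boldsymbol\mu$ and put $\mathbf y^t=\mathcal R(\mathbf v^{1:t}+\boldsymbol\mu)$. Since $\mathrm{OPT}(\mathbf v^{1:t-1}+\boldsymbol\mu)\le(\mathbf v^{1:t-1}+\boldsymbol\mu)\cdot\mathbf y^t$, we have
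$$\mathbf v^t\cdot\mathbf y^t\le\mathrm{OPT}(\mathbf v^{1:t}+\boldsymbol\mu)-\mathrm{OPT}(\mathbf v^{1:t-1}+\boldsymbol\mu).$$
The right side telescopes. Using (1) and $\|\boldsymbol\mu\|_1\le n/\epsilon$,
$$\sum_{t=1}^T\mathbf v^t\cdot\mathbf y^t\le(\mathbf v^{1:T}+\boldsymbol\mu)\cdot\mathbf x-\boldsymbol\mu\cdot\mathbf y^0\le\mathbf v^{1:T}\cdot\mathbf x+\frac{2Cn}{\epsilon}.$$
Averaging over $\boldsymbol\mu$ turns $\mathbf y^t$ into $\bar{\mathbf x}(\mathbf v^{1:t})$, so it remains to show that
$$\mathbf v^t\cdot\bar{\mathbf x}(\mathbf v^{1:t-1})-\mathbf v^t\cdot\bar{\mathbf x}(\mathbf v^{1:t})\le2C\epsilon\|\mathbf v^t\|_1^2.\tag{3}$$
Conditional on $\xi_0$, the two terms are averages of the function $\mathbf v^t\cdot\mathcal R(\cdot)$ over two cubes of side $1/\epsilon$ that differ by the translation $\mathbf v^t$. The overlap cancels. The rest of each cube makes up a fraction at most $\sum_i\epsilon|v^t_i|=\epsilon\|\mathbf v^t\|_1$ of its volume, and the function has absolute value at most $C\|\mathbf v^t\|_1$. This gives (3). □

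### 4.3 The Expected Regret of BGA

**Theorem 1.** *For all $\gamma\in(0,1]$ and $\epsilon>0$, and against every adaptive adversary, BGA satisfies*
$$E[\mathrm{regret}]\le\frac{4Cn}{\epsilon}+\frac{10C\epsilon\,n^2M^2T}{\gamma}+2\gamma MT.$$

*Proof.* Let $\mathbf e^t=\mathbf c^t-\hat{\mathbf c}^t$. For each outcome of the game, apply Lemma 1 to the sequence $(\hat{\mathbf c}^t)$ and to the sequence $(\mathbf e^t)$, both times with $\mathbf x=\mathcal R(\mathbf c^{1:T})$. Adding the two inequalities gives
$$\sum_{t=1}^T\Big(\hat{\mathbf c}^t\cdot\bar{\mathbf x}(\hat{\mathbf c}^{1:t-1})+\mathbf e^t\cdot\bar{\mathbf x}(\mathbf e^{1:t-1})\Big)\le\mathrm{OPT}(\mathbf c^{1:T})+\frac{4Cn}{\epsilon}+2C\epsilon\sum_{t=1}^T\Big(\|\hat{\mathbf c}^t\|_1^2+\|\mathbf e^t\|_1^2\Big).\tag{4}$$

In the $t$th summand on the left, both mean decisions are determined before round $t$. By (2), $E_t[\hat{\mathbf c}^t]=\mathbf c^t$ and $E_t[\mathbf e^t]=\mathbf 0$, so this summand has conditional expectation
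$$\mathbf c^t\cdot\bar{\mathbf x}(\hat{\mathbf c}^{1:t-1})\ \ge\ E_t[\mathbf c^t\cdot\mathbf x^t]-2\gamma M.$$
On the right, $\|\mathbf e^t\|_1^2\le2\|\hat{\mathbf c}^t\|_1^2+2n^2M^2$ by (1). By (2), the $t$th summand there has expectation at most $5n^2M^2/\gamma$. Taking expectations in (4) proves the theorem. □

The main theorem of McMahan and Blum is an immediate consequence. In its statement, $D/2$ bounds the $L_1$ norm of the points of $S$ in the original coordinates.

**Corollary 1** ([1, Theorem 4]). *For all $\gamma,\delta\in(0,1]$ and $\epsilon>0$, BGA satisfies*
$$E[\mathrm{regret}]\le\mathcal O\Big(\frac{DnM}{\gamma}\sqrt{2\ln(2n/\delta)}\sqrt T+\delta MT+\frac{\epsilon}{\gamma^2}n^3M^2T+\frac n\epsilon+\gamma MT\Big).$$

*Proof.* Since $C\le2$ and $n^2/\gamma\le n^3/\gamma^2$, the bound of Theorem 1 is at most $20$ times the sum of the last three terms. The first two terms are nonnegative. □

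With the choice $\gamma=T^{-1/4}$, $\epsilon=T^{-3/4}$ made in [1], Theorem 1 gives $\mathcal O(T^{3/4})$, with no logarithm. For $T\ge n^3$, the choice $\gamma=nT^{-1/3}$, $\epsilon=1/(MT^{2/3})$ gives
$$E[\mathrm{regret}]\le(14C+2)\,nMT^{2/3},$$
which is the rate of [4]. For $T<n^3$ this bound holds trivially, since the regret never exceeds $2MT$.

## 5 Conclusions and Open Problems

The guarantee for BGA follows from the full-information bound for fixed cost sequences, used twice. The only property of the adversary that enters is that $\mathbf c^t$ is fixed before the random choices of round $t$. The adversary may therefore randomize, and it may see all of the player's earlier random choices.

The proof also keeps the freedom, noted in [1], to use other subroutines. Take any rule that maps past cost vectors to a distribution on $S$. Suppose its expected regret is at most $\rho$ on every fixed sequence of length $T$ with $|\mathbf v^t\cdot\mathbf x|\le(C+1)nM/\gamma$ for all $\mathbf x\in S$. Both $(\hat{\mathbf c}^t)$ and $(\mathbf e^t)$ always satisfy this condition. The hypothesis can thus replace Lemma 1, and BGA with this subroutine has expected regret at most $2\rho+2\gamma MT$.

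Wei [11] recently obtained $\tilde{\mathcal O}(\sqrt T)$ regret against each fixed decision, using FPL with adaptive perturbations. Does a variant of that algorithm achieve the same rate for the stronger regret considered here, with a comparably short proof? No automatic transfer is possible. The Exp3 algorithm has regret $\mathcal O(\sqrt T)$ against each fixed arm, yet an adaptive adversary can force its expected regret to be $\Omega(T^{2/3})$ [12].

## A Specification of the Subroutine

We check that Algorithm 1 exploits exactly as GEX does in [1, Appendix A]. In spanner coordinates, GEX lifts decisions and costs to $\mathbb R^{n+1}$ by
$$f(\mathbf x)=\Big(-\sum_{i=1}^n x_i,\ x_1,\dots,x_n\Big),\qquad g(\mathbf v)=(R,\ R+v_1,\dots,R+v_n),$$
where $R$ is a constant. In round $t$ it draws a fresh $\boldsymbol\xi=(\xi_0,\dots,\xi_n)$ uniformly from $[0,1/\epsilon]^{n+1}$ and minimizes
$$\Big(\sum_{\tau<t}g(\hat{\mathbf c}^\tau)+\boldsymbol\xi\Big)\cdot f(\mathbf x)$$
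over $\mathbf x\in S$. Since $g(\mathbf v)\cdot f(\mathbf x)=\mathbf v\cdot\mathbf x$ and $\boldsymbol\xi\cdot f(\mathbf x)=\boldsymbol\mu\cdot\mathbf x$, this objective equals $(\hat{\mathbf c}^{1:t-1}+\boldsymbol\mu)\cdot\mathbf x$, which is the one in Algorithm 1.
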